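# The Fastest Optimal QAOA Schedule on the Ring of Disagrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which of the $2^p$ optimal depth-$p$ schedules of the Quantum Approximate Optimization Algorithm (QAOA) on the ring of disagrees is fastest, and we find its shape at large depth. The ring has an even number $n\ge 2p+2$ of spins, and angles are counted as forward evolution times. A trace formula makes the duration an affine function of the $p$ signs that label the optima. Exactly one optimum is therefore fastest, with duration $\pi p/2-(1+o(1))\pi^{-1}\log^2p$. Away from the ends of the circuit we obtain its angles to accuracy $o(1/p)$. They consist of the Clifford angle $\pi/4$, an explicit term of order $(\log p)/p$, and a smooth profile of order $1/p$ fixed by a linear integral equation. In that region this proves, for the fastest schedule, the annealing-type scaling form that Mbeng, Fazio and Santoro observed numerically. Over any fixed number of initial layers, the cost angles form a linear ramp to leading order.

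## I. Introduction

Optimized QAOA angles [1] often lie on smooth curves that resemble annealing schedules [2,3]. Many heuristics for training deep circuits rely on this pattern. Proving it is difficult, because one must locate a global optimum in a number of variables that grows with the depth.

The ring of disagrees is the natural test case. Kol, Ben-Shahar, Sulimany and Englund [4], and independently Marwaha [5], proved that its optimal approximation ratio is $(2p+1)/(2p+2)$ for $n\ge2p+2$. Both proofs use quantum signal processing (QSP), and neither describes the angles at large $p$. Ref. [4] also traces the $2^p$-fold degeneracy of the optimum to the choice of a polynomial square root.

The optima are equally good but not equally long. We ask: *which square root gives the shortest evolution, and what schedule does it produce?*

Numerical work suggests what to expect. Mbeng, Fazio and Santoro [6,7] found that most optima are irregular, but that interpolation from lower depths leads to a smooth one. For it they reported the scaling form

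$$\frac{\gamma_\ell}{\gamma_\ell+\beta_\ell}\approx\frac12+\frac1\tau f\Big(\frac{\text{elapsed time}}{\tau}\Big),\tag{1}$$

where $\tau$ is the duration and $f$ was not determined. We know of no proof that an optimal schedule obeys (1).

In this work we show that the fastest optimum is unique and obeys (1) away from the ends of the circuit, and we determine $f$. We also find a larger, logarithmic term that cancels in the ratio (1).

Our tools come from the correspondence between QSP and nonlinear Fourier analysis [9–11]. That theory provides algorithms and convergence theorems for the phases. Here we need individual phases to accuracy $o(1/p)$, for a target that changes with $p$ and reaches modulus one. The closest explicit precedent is fixed-point search [12], whose Chebyshev target has closed-form phases.

## II. The ring and its optimal schedules

### A. Schedules and their duration

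Throughout, $p\ge1$, $n\ge2p+2$ is even, and

$$M=2p+2,\qquad \Lambda=\log 2M .$$

The QAOA state is

$$e^{-i\beta_pB}e^{-i\gamma_pH_C}\cdots e^{-i\beta_1B}e^{-i\gamma_1H_C}|+\rangle^{\otimes n},\qquad H_C=\sum_iZ_iZ_{i+1},\quad B=-\sum_iX_i .$$

The sign of $B$ follows [6] and is opposite to [4], so that the evolution starts in the ground state of the mixer. Each angle has period $\pi/2$. A *schedule* is a point of $[0,\pi/2)^{2p}$, and its *duration* is $\tau=\sum_\ell(\gamma_\ell+\beta_\ell)$.

### B. The polynomial description

We use the mode decomposition of [6], restated in [4]. The approximation ratio is $1-(1+\sum_{j=1}^p\varepsilon_j)/M$. Mode $j$ is a qubit that starts in $|0\rangle$. On it, $B$ acts as $-2Z$ and $H_C$ acts as $2W^{-1}ZW$, where $W=e^{itX}$ and $t=\pi j/M$. The number $\varepsilon_j$ is twice the probability of ending in $W^{-1}|0\rangle$.

Since $W^{-1}=e^{-i\pi Z/2}We^{i\pi Z/2}$, we have $\varepsilon_j=2|G_{11}|^2$, with

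$$G=We^{i\phi_{2p}Z}W\cdots e^{i\phi_1Z}W,\qquad \phi_{2\ell-1}=\tfrac\pi2-2\gamma_\ell,\quad \phi_{2\ell}=2\beta_\ell-\tfrac\pi2 .$$

Put $x=\cos t$, and let a star conjugate the coefficients of a polynomial. Then

$$G=\begin{pmatrix}P(x)&iQ(x)\sin t\\ iQ^*(x)\sin t&P^*(x)\end{pmatrix},\qquad PP^*+(1-x^2)QQ^*=1,\tag{2}$$

where $P$ is odd of degree at most $2p+1$ and $Q$ is even of degree at most $2p$. Conversely, every such pair arises from some $e^{i\phi'Z}Ge^{i\phi''Z}$ [13, Theorem 3].

The optimal polynomial found in [4,5] is

$$F(\cos t)=\frac{\sin Mt}{M\sin t}.$$

As checked below, $1-F^2$ has exactly $p$ zeros $x_1,\dots,x_p$ in the open first quadrant.

## III. Results

**Theorem 1.** *The optimal schedules are in bijection with sign vectors $\sigma\in\{\pm1\}^p$. Each satisfies*

$$\beta_\ell=\gamma_{p+1-\ell},\qquad \prod_{\ell=1}^p\sin2\gamma_\ell\,\sin2\beta_\ell=\frac1{p+1},\qquad \tau=\frac{\pi p}2-\sum_{j=1}^p\sigma_j\arg x_j .\tag{3}$$

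*Hence $\sigma=(1,\dots,1)$ is the unique fastest optimum. Its duration is*

$$\tau^*=\frac{\pi p}{2}-\frac{\Lambda}{\pi}\log\frac{eM}{\Lambda}+O(1).\tag{4}$$

The count $2^p$ is from [4]. The first identity in (3) was observed numerically in [7,8]. It is an instance of the known link between real $P$ and antisymmetric phases [14].

Since $-\log\cos\phi\ge\phi^2/2$, the second identity gives

$$\sum_\ell\big[(\gamma_\ell-\tfrac\pi4)^2+(\beta_\ell-\tfrac\pi4)^2\big]\le\tfrac12\log(p+1).\tag{5}$$

In every optimum, therefore, all but $O(\log p)$ angles lie within any fixed distance of $\pi/4$.

To describe the fastest schedule, define for $|u|<1$

$$\vartheta(u)=\frac2\pi\int_0^\infty\Big[\sin(uy)\operatorname{artanh}\frac{\sin y}{y}+\sinh(uy)\operatorname{artanh}\frac{y}{\sinh y}\Big]dy .$$

Let $(a\star b)(u)=\frac12\int_0^ua(u-v)b(v)\,dv$. Let $\mu=\vartheta+\frac13\vartheta^{\star3}+\frac2{15}\vartheta^{\star5}+\cdots$ be the tangent series in this product. Finally, put $\Phi(u)=\operatorname{Re}Y_u(0)$, where $Y_u$ solves

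$$Y_u(a)+\frac{iu}2\int_0^{1-a}\mu\big(u(1-a-b)\big)Y_u(b)\,db=\mu\big(u(1-a)\big),\qquad0\le a\le1.\tag{6}$$

**Theorem 2.** *The function $\Phi$ is well defined, odd and smooth on $(-1,1)$, and $\Phi'(0)>0$. As $p\to\infty$, the fastest optimum behaves as follows.*

*(a) Fix $0<\epsilon<1/2$. Uniformly for $s=\ell/(p+1)\in[\epsilon,1-\epsilon]$,*

$$\left.\begin{matrix}\gamma_\ell\\ \beta_\ell\end{matrix}\right\}=\frac\pi4-\frac{\log(4p+4)}{(4p+4)\sin\pi s}\pm\frac{\Phi(2s-1)}{4p+4}+O_\epsilon\big(p^{-1-\epsilon^2}\log^4p\big).$$

*(b) For each fixed $\ell$,*

$$\gamma_\ell=\frac{(2\ell-1)\pi}{4\log p}+O_\ell(\log^{-2}p),\qquad\beta_\ell=\frac\pi4+O_\ell(\log^{-1}p).$$

The last layers follow from $\beta_\ell=\gamma_{p+1-\ell}$. By (5), the time elapsed after $\ell$ layers is $(s+o(1))\tau^*$. Part (a) therefore gives (1), with $f(s)=\Phi(2s-1)/4$ and error $o(1/\tau^*)$.

As a numerical check, which the proof does not use, take $p=8$. The arguments of the $x_j$ are approximately $0.030$, $0.067$, $0.114$, $0.174$, $0.257$, $0.387$, $0.625$ and $1.149$. The two shortest durations are thus $9.76$ and $9.82$, and Fig. 1 of [6] reports $9.76$. The schedule in [6] is defined by a numerical search, so we do not claim that it equals ours at every depth.

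## IV. The proof

Theorem 1 follows by evaluating $G$ at one point. For Theorem 2 we encode the phases in a power series. At the midpoint of the circuit this series splits into a smooth part and an alternating part, and we show that their effects on the phases add.

### A. Labelling the optima

**The roots.** Let $T_m$ and $U_m$ be the Chebyshev polynomials, and put $c_j=\cos(\pi j/M)$. Then

$$F(x)=\frac{x\,U_p(2x^2-1)}{p+1}=x\prod_{j=1}^p\frac{x^2-c_j^2}{1-c_j^2}.$$

The first form gives

$$|F(x)|\le|x|\ \text{ on }[-1,1],\qquad|F(x)|\ge\max(|x|,|x|^3)\ \text{ on the rest of }\mathbb R\cup i\mathbb R.\tag{7}$$

The second gives $|F|>1$ for $|x|^2\ge2$. Also $F$ is imaginary on $i\mathbb R$, and all zeros of $F'$ lie in $(-1,1)$. So the zeros of $1-F^2$ are simple. They are $\pm1$ and $4p$ points $\pm x_j,\pm\bar x_j$ with $|x_j|^2<2$.

**Layer stripping.** Any power series $g(w)$ can be written as

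$$g=\frac{\kappa_0+w\tilde g}{1-\kappa_0w\tilde g},\qquad\kappa_0=g(0),\tag{8}$$

provided $1+\kappa_0^2\neq0$. Repeating this on $\tilde g$ defines the *Schur parameters* $\kappa_0,\kappa_1,\dots$. The first $k+1$ parameters and the first $k+1$ coefficients determine each other, and one list is real exactly when the other is.

Define the *slope* of a vector $(a,b)^T$ as $\mathcal S=-i(a+b)/(a-b)$, so that

$$e^{2i\arctan\mathcal S}=-a/b.\tag{9}$$

Put $z=e^{it}$ and $w=z^2$. The gate $W$ multiplies the slope by $w$. The gate $e^{i\phi Z}$ sends it to $(\tan\phi+\mathcal S)/(1-\mathcal S\tan\phi)$.

Let $g_j(w)$ be the slope of $e^{i\phi_jZ}W\cdots e^{i\phi_1Z}W|0\rangle$. When all $|\phi_i|<\pi/2$, its first $j$ Schur parameters are $\tan\phi_j,\dots,\tan\phi_1$. In particular, $G$ then determines the phases.

**The signs.** The coefficient of $z^{2p+1}$ in $G$ is $\frac12(1+X)\prod_j\cos\phi_j$. Hence the top coefficients of $P$ and $Q$ both equal $4^p\prod_j\cos\phi_j\ge0$.

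All $\varepsilon_j$ vanish exactly when $P$ is a multiple of $F$. Since $|P(1)|=1$ and the top coefficient is nonnegative, this means $P=F$. The top coefficient of $F$ is $4^p/(p+1)$. This proves the product rule in (3) and shows that all $|\phi_j|<\pi/2$.

By (2), the possible partners of $F$ are

$$Q=\frac{4^p}{p+1}\prod_{j=1}^p(x^2-\rho_j),\qquad\rho_j=\begin{cases}x_j^2,&\sigma_j=1,\\ \bar x_j^2,&\sigma_j=-1.\end{cases}$$

Each pair $(F,Q)$ is realized by some $e^{i\phi'Z}Ge^{i\phi''Z}$, and we may reduce the phases in $G$ modulo $\pi$ to their allowed ranges. Comparing top coefficients gives $e^{i(\phi'+\phi'')}=e^{i(\phi'-\phi'')}=1$, so the outer factors drop out. Layer stripping gives uniqueness.

**Self-duality.** The matrix $ZG^{-1}Z$ is the circuit with the phases reversed and negated. By (2), it equals $G$ when $P$ is real. Uniqueness gives $\phi_{2p+1-j}=-\phi_j$, which is the first identity in (3).

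### B. The trace formula

**The duration.** Consider any phases in the open cube $(-\pi/2,\pi/2)^{2p}$, optimal or not. Write $Q=c\prod_j(x^2-\rho_j)$ with $c>0$. Parity and (2) give

$$(1+y^2)|Q(iy)|^2=1+|P(iy)|^2\qquad(y\in\mathbb R).$$

So no $\rho_j$ lies in $(-\infty,0]$, and $\sum_j\operatorname{Arg}\rho_j$ is continuous on the cube.

At $x=0$ we have $W=iX$. Multiplying out gives $Q(0)=(-1)^pe^{iD}$, where

$$D=\phi_1-\phi_2+\dots-\phi_{2p}=\pi p-2\tau .$$

Thus $D-\sum_j\operatorname{Arg}\rho_j$ is a continuous function with values in $2\pi\mathbb Z$. It vanishes at $\phi=0$, where $Q=U_{2p}$. It therefore vanishes everywhere, which completes (3).

**Two sums over the roots.** Put

$$S=\sum_j\arg x_j,\qquad K=2\sum_j\operatorname{Im}(x_j^2),\qquad\mathcal L(x)=\log|1-F(x)^{-2}|.$$

For $\rho\ne0$ and real $\rho_0$ we have the elementary integrals

$$\int_0^\infty\log\Big|\frac{y^2+\rho}{y^2-\rho}\Big|\frac{dy}y=\frac\pi2\Big(\frac\pi2-|\operatorname{Arg}\rho|\Big),\qquad\mathrm{p.v.}\!\int_{\mathbb R}\log\Big|\frac{r-\rho}{r-\rho_0}\Big|dr=\pi|\operatorname{Im}\rho|.$$

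Apply them to the factors of $F^2-1$ and $F^2$, viewed as polynomials in $x^2$. This gives

$$2\pi S=\frac{\pi^2}4+\int_0^\infty[\mathcal L(y)-\mathcal L(iy)]\frac{dy}y,\qquad\pi K=\int_0^\infty[\mathcal L(y)+\mathcal L(iy)]\,2y\,dy .$$

By (7), the range $y\ge1$ contributes $O(1)$ to both integrals. On $y\le1$, write $y=\sin v$. Then

$$\mathcal L(y)=2\Lambda-2\log|2\sin Mv|+\log\big[(1-y^2)(1-F(y)^2)\big].\tag{10}$$

The last term contributes $O(1)$ to both integrals, again by (7). Since also $0\le\mathcal L(iy)\le\log(1+y^{-2})$, we obtain

$$K=\frac2\pi\log p+O(1).\tag{11}$$

For $S$, the range $y\le1/M$ contributes $O(1)$, because there $\mathcal L(y)-\mathcal L(iy)=O(M^2y^2)$. The function $\log|2\sin v|$ has a bounded primitive, so (10) and integration by parts give

$$\int_{1/M}^1\mathcal L(y)\frac{dy}y=2\Lambda\log M+O(1).$$

Finally put $y=\sinh(v/M)$. On $1/M\le y\le1$,

$$\mathcal L(iy)=\log\Big(1+\frac{M^2\cosh^2(v/M)}{\sinh^2v}\Big)=2(\Lambda-v)_++O\big(e^{-|v-\Lambda|}+e^{-v}+v^2/M^2\big).$$

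Its integral against $dy/y$ is $2\Lambda\log\Lambda-2\Lambda+O(1)$. This proves (4), and with it Theorem 1.

### C. The ends of the circuit

Take all $\sigma_j=1$. The vector $G|0\rangle$ has slope $wg_{2p}$, so (9) gives

$$e^{2i\arctan(wg_{2p})}=\frac{1+w}{1-w}\prod_j\frac{x^2-c_j^2}{x^2-\bar x_j^2}.$$

We use $4w(x^2-\rho)=1-2(2\rho-1)w+w^2$ and

$$\log(1-2\xi w+w^2)=-2\sum_{m\ge1}T_m(\xi)w^m/m.\tag{12}$$

By self-duality, $h_1=-g_{2p}$ has Schur parameters $\tan\phi_1,\tan\phi_2,\dots$. For $m\le2p$, the coefficient of $w^m$ in $\arctan(wh_1)$ is real, so it equals $m^{-1}\sum_j\operatorname{Im}T_m(2x_j^2-1)$. This is $K$ for $m=1$. It is $O_m(K)$ in general, because the $x_j^2$ are bounded and lie in the upper half-plane.

Set $w=v/K$, and read errors coefficientwise in $v$. Then $wh_1=\tan v+O(1/K)$. Lambert's continued fraction for the tangent states that the functions

$$L_1=\tan v,\qquad L_{\ell+1}=\frac{2\ell-1}v-\frac1{L_\ell}$$

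are power series with $L_\ell=v/(2\ell-1)+O(v^3)$.

Let $h_2,h_3,\dots$ be the successive remainders in (8). Suppose that $h_{2\ell-1}=Ky(v)$ with $y=L_\ell/v+O(1/K)$, as holds for $\ell=1$. Then

$$\tan\phi_{2\ell-1}=\frac K{2\ell-1}+O(1),\qquad h_{2\ell}=\frac{y-y(0)}{v\,(y(0)y+K^{-2})}=L_{\ell+1}+O(1/K).$$

Hence $\tan\phi_{2\ell}=O(1/K)$ and $wh_{2\ell+1}=L_{\ell+1}+O(1/K)$. This closes the induction, and (11) gives Theorem 2(b).

### D. The series at the midpoint

**Factorization.** Let $V=W^{1/2}e^{i\phi_pZ}W\cdots e^{i\phi_1Z}W$ and $V|0\rangle=(a,b)^T$. Self-duality gives $G=ZV^{-1}ZV$, so

$$|a|^2-|b|^2=F,\qquad2ab=iQ^*\sin t .$$

Before the half step $W^{1/2}$, the state is $(P_p,\,iQ_p\sin t)^T$, where $P_p$ and $Q_p$ are polynomials of parity $p$ and $p-1$. With $A=P_p+(x-1)Q_p$ this gives

$$a=A(x)\cos\tfrac t2,\qquad b=i(-1)^pA(-x)\sin\tfrac t2 .$$

Therefore $Q^*(x)=(-1)^pA(x)A(-x)$ and $(1+x)AA^*=1+F$. The zeros $\xi_1,\dots,\xi_p$ of $A$ are thus fixed by $\xi_j^2=\bar\rho_j$ and $F(\xi_j)=-1$.

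The slope of $V|0\rangle$ is $zg_p(z^2)$. Define

$$\Theta(z)=\arctan\big(zg_p(z^2)\big)=\sum_m\theta_mz^m .$$

From now on $m=2k+1$ is odd. By (9),

$$e^{2i\Theta}=\frac{1+z}{1-z}\prod_j\frac{1-2\xi_jz+z^2}{1+2\xi_jz+z^2}.$$

The $\theta_m$ are real for $m<2p$, so (12) yields

$$\theta_m=-\frac2m\sum_j\sigma_jF(x_j)\operatorname{Im}T_m(x_j)\qquad(m<2p).\tag{13}$$

In particular $\tan\phi_p=\theta_1$. Averaged over all $\sigma$, its square is $4\sum_j(\operatorname{Im}x_j)^2\ge K^2/(8p)$, by Cauchy–Schwarz. Its root mean square is thus at least of order $(\log p)/\sqrt p$, far larger than for the fastest optimum.

**An integral formula.** Return to all $\sigma_j=1$, and let $R=(F+1)/(F-1)$. The residue of $d\log R$ at $x_j$ is $-F(x_j)$. Integrate $T_m\,d\log R$ around the first quadrant, indenting at $x=1$. The arc at infinity contributes nothing, and the indentation contributes a purely imaginary amount. Taking real parts and integrating by parts, with $T_m(0)=0$, gives

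$$\pi m\,\theta_m=\int_0^\infty\log|R|\,dT_m-\int_0^{i\infty}\log R\;dT_m ,$$

where $\log R\to0$ at $i\infty$.

Put $u=m/M$, and substitute $x=\cos(y/M)$, $\cosh(y/M)$ and $i\sinh(y/M)$ on the three segments. The result is

$$M\theta_m=\tfrac2\pi\big[I_1+I_2+(-1)^{p+k+1}I_3\big],$$

where

$$I_1=\int_0^{M\pi/2}\sin(uy)\operatorname{artanh}\frac{\sin y}{M\sin(y/M)}\,dy,$$

$$I_2=\int_0^\infty\sinh(uy)\operatorname{artanh}\frac{M\sinh(y/M)}{\sinh y}\,dy,$$

$$I_3=\int_0^\infty\cosh(uy)\arctan\frac{M\cosh(y/M)}{\sinh y}\,dy .$$

**Asymptotics.** Fix $\epsilon$, take $p$ large, and put $N=\lfloor(1-\epsilon)M\rfloor$ and $\eta=\Lambda/M$. Constants below depend only on $\epsilon$. We claim that, for $m\le N$,

$$\theta_m=\frac{\vartheta(u)}M+(-1)^{p+k+1}\frac{\sinh m\eta}{m\cos(\pi u/2)}+O(M^{-2}).\tag{14}$$

For $I_1$, write $\operatorname{artanh}r=r+\chi(r)$. The linear term integrates exactly to $\sum_r(1-\cos\frac{\pi r}2)/r$, summed over even $r$ with $|r-M|<m$. This equals $\operatorname{artanh}u+O(1/M)$, and $\operatorname{artanh}u=\int_0^\infty\sin(uy)\sin y\,dy/y$.

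The argument of $\chi$ differs from $\sin y/y$ by $O(y|\sin y|/M^2)$. Both values are bounded in modulus by $\pi/(2y)$, and by $\cos(y/2)$ when $y\le\pi$. Hence $\chi'=O(y^{-2})$ between them. Replacing one by the other and extending the range to infinity costs $O(\Lambda/M^2)$.

For $I_2$, we have $0\le M\sinh(y/M)-y\le y^3e^{y/M}/M^2$. The argument of $\operatorname{artanh}$ is at most $\operatorname{sech}(y/2)$, so the derivative of $\operatorname{artanh}$ is at most $\coth^2(y/2)$. Replacing $M\sinh(y/M)$ by $y$ therefore costs $O(M^{-2})$.

For $I_3$, replace $\cosh(y/M)$ by $1$, replace $\sinh y$ by $e^y/2$, and subtract $\arctan e^{-\Lambda-y}$. Each step changes the arctangent by $O(M^{-1}(1+y)^2e^{-y+y/M})$, and hence the integral by $O(1/M)$. What remains is

$$\arctan e^{\Lambda-y}-\arctan e^{-\Lambda-y}=\tfrac12\int_{-\Lambda}^\Lambda\operatorname{sech}(y-y')\,dy' .$$

Since $\int_{\mathbb R}e^{uy}\operatorname{sech}y\,dy=\pi/\cos(\pi u/2)$, we get $I_3=\frac\pi2\sinh(u\Lambda)/(u\cos\frac{\pi u}2)+O(1/M)$. This proves (14).

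**The profile.** The hyperbolic part of $\vartheta$ is smooth on $(-1,1)$. For the trigonometric part, expand $\operatorname{artanh}$ on $y\ge2$ to any finite order. Each term is a combination of integrals $\int_2^\infty e^{i(r\pm u)y}y^{-d}dy$ with $r$ odd, which are smooth for $|u|<1$. The remainder decays as fast as we like. So $\vartheta$ is smooth and odd. Moreover,

$$\frac\pi2\vartheta'(0)\ge1+\int_0^\infty y\,\chi(\sin y/y)\,dy\ge1-\frac1\pi>0 .$$

The Volterra series $\mu$ converges on compact sets with all its derivatives, and it is odd. The integral operator in (6) is $i$ times a real symmetric operator, so (6) has a unique solution, which is smooth in $(u,a)$. The operator is even in $u$ and the right side is odd, so $\Phi$ is odd. Finally $\Phi(u)=\vartheta(u)+O(u^3)$, so $\Phi'(0)>0$.

### E. A solvable sequence

The alternating term in (14) can be inverted exactly. The answer is a discrete, trigonometric relative of the solvable hyperbolic-secant potential [15].

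**Lemma 3.** *Define a formal series $g$ by*

$$\arctan\big(zg(z^2)\big)=\sum_{k\ge0}(-1)^k\frac{\sinh m\eta}{m\cos(\pi m/2M)}z^m,\qquad m=2k+1.$$

*Its Schur parameters are $\kappa_k=(-1)^k\sinh\eta/\cos(\pi m/2M)$.*

*Proof.* No denominator vanishes, because $M$ is even. Let $\zeta=e^{i\pi/2M}$ and $g_\pm(w)=g(\zeta^{\pm2}w)$. The values of the series at $\zeta z$ and $z/\zeta$ add up to $\arctan(e^\eta z)-\arctan(e^{-\eta}z)$. Taking tangents gives

$$(1+w)(\lambda g_++\lambda^{-1}g_-)=c\,(1-wg_+g_-),\tag{15}$$

with $\lambda=\zeta$ and $c=2\sinh\eta$.

Whenever (15) holds, setting $w=0$ gives $\kappa_0=c/(\lambda+\lambda^{-1})$. Substitute (8), clear denominators, and divide by $(1+\kappa_0^2)w$. The result is (15) for $\tilde g$, with $(\lambda,c)$ replaced by $(\zeta^2\lambda,-c)$. Induction finishes the proof. ∎

### F. The inverse map

The next identity is a finite form of the Gelfand–Levitan–Marchenko equation; compare [10].

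**Lemma 4.** *Let $g=\sum_ih_iw^i$ have real $h_0,\dots,h_k$, and set $h_i=0$ for $i<0$. Let $H=(h_{k-a-b})_{a,b=0}^k$ and $v=(1+iH)^{-1}e_0$, where $e_0=(1,0,\dots,0)^T$. Then*

$$v_0=\frac{1-i\kappa_k}{\Pi},\qquad\Pi=\prod_{j\le k}(1+\kappa_j^2),\qquad\|v-e_0\|_2^2\le\sum_{j\le k}\kappa_j^2 .$$

*Proof.* For a polynomial $C$ of degree at most $k$, write $C^\sharp=w^kC(1/w)$. Composing $k+1$ steps of (8), induction on $k$ gives

$$g=\frac{D+wC^\sharp g^{(k+1)}}{C-wD^\sharp g^{(k+1)}},\qquad CC^\sharp+DD^\sharp=\Pi w^k,\quad C(0)=1,\quad D^\sharp(0)=\kappa_k,$$

where $g^{(k+1)}$ is the remainder. Modulo $w^{k+1}$, it follows that $gC=D$ and $gD^\sharp=\Pi w^k-C^\sharp$.

On coefficient vectors, $H$ multiplies by $g$, truncates, and applies $\sharp$. So $HC=D^\sharp$ and $HD^\sharp=\Pi e_0-C$, which gives $v=(C-iD^\sharp)/\Pi$.

Since $H$ is real symmetric, $\|v\|_2^2=\operatorname{Re}v_0$. Hence $\|v-e_0\|_2^2=1-1/\Pi\le\sum_j\kappa_j^2$. ∎

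### G. Superposition

Set $\varrho=e^{-(1+\epsilon)\eta}$ and $\delta=\Lambda^2M^{-1-\epsilon^2}$.

**Splitting the series.** By (14), $\Theta$ agrees through order $z^N$ with $\Theta_{\rm s}+\Theta_{\rm o}+\Theta_{\rm e}$. Here $\Theta_{\rm e}$ is a polynomial of degree at most $N$ with coefficients $O(M^{-2})$, and

$$\Theta_{\rm s}=\frac1M\sum_{m\le N}\vartheta(m/M)z^m,\qquad\Theta_{\rm o}=\sum_m(-1)^{p+k+1}d_mz^m,$$

$$d_m=\frac{\sinh m\eta}{\pi m}\int_{-\infty}^{b_m}e^{my/M}\operatorname{sech}y\,dy .$$

We take $b_m=\infty$ for $m\le N$, and $b_m=\epsilon\Lambda/2$ for $m>N$. On the disc $|z|\le\varrho$,

$$|\operatorname{Re}\Theta_{\rm o}|\le\frac\pi4+o(1),\quad|\Theta_{\rm o}|\le\frac{C\eta}{|1+z^2|},\quad|\Theta_{\rm s}|\le\frac C{M|1-z^2|},\quad|\Theta_{\rm e}|\le\frac CM.\tag{16}$$

For the first bound, the range $y\le\epsilon\Lambda/2$ contributes an average, of total weight at most one, of the functions

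$$\pm\tfrac12\big[\arctan(e^{\eta+y/M}z)-\arctan(e^{-\eta+y/M}z)\big].$$

Both arguments lie in the unit disc, where $|\operatorname{Re}\arctan|\le\pi/4$. The remaining range occurs only for $m\le N$ and contributes $O(\Lambda e^{-\epsilon^2\Lambda/2})$.

For the second bound, note that $d_m\le C\eta e^{(1+\epsilon/2)m\eta}$. Except at the cutoff $N$, also $|d_{m+2}-d_m|\le C\eta^2e^{(1+\epsilon/2)m\eta}$. Now sum by parts. The third bound is also summation by parts, and the fourth is immediate.

**Taking the tangent.** By (16), $\Theta_{\rm s}$ and $\Theta_{\rm e}$ are $o(1)$ on the disc. So all arguments stay in the strip $|\operatorname{Re}(\cdot)|\le1$, where $\tan'$ and $\tan''$ are bounded. Hence

$$\big|\tan(\Theta_{\rm s}+\Theta_{\rm o}+\Theta_{\rm e})-\tan\Theta_{\rm s}-\tan\Theta_{\rm o}-\Theta_{\rm e}\big|\le C|\Theta_{\rm s}\Theta_{\rm o}|+C|\Theta_{\rm e}|\big(|\Theta_{\rm s}|+|\Theta_{\rm o}|+|\Theta_{\rm e}|\big).$$

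On the circle $|z|=\varrho$, the functions $|1\pm z^2|^{-1}$ and $|1-z^4|^{-1}$ have mean $O(\Lambda)$. So the right side has mean $O(\Lambda^2/M^2)$. Since $\varrho^{-N}\le(2M)^{1-\epsilon^2}$, Cauchy's formula shows that the coefficients of the left-hand difference are $O(\delta)$ through order $z^N$.

The coefficient of $z^m$ in $\tan\Theta_{\rm s}$ is $\mu(m/M)/M+O(M^{-2})$ for $m\le N$. Indeed, the coefficients of $\Theta_{\rm s}^r$ are iterated Riemann sums for $\vartheta^{\star r}/M$. Use the supremum norm with weight $e^{-\lambda u}$, for a large fixed $\lambda$. Then discrete and continuous convolution with $\vartheta$ both have norm at most $1/2$. As $(\vartheta\star a)'=\vartheta'\star a$, the error in the $r$th power is $O(r2^{-r}M^{-2})$, which is summable.

Let $h_k$ be the coefficients of $g_p$, let $h_k^{\rm o}$ be the coefficient of $z^m$ in $\tan\Theta_{\rm o}$, and put $h^{\rm s}_k=\mu(m/M)/M$. We have shown that

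$$h_k=h_k^{\rm s}+h_k^{\rm o}+O(\delta)\qquad(m\le N).$$

Fix such a $k$, and form the matrices $H,H_{\rm s},H_{\rm o}$ and vectors $v,v^{\rm s},v^{\rm o}$ of Lemma 4.

**The two parts barely interact.** The partial sums of $h^{\rm o}$ are the coefficients of $\tan\Theta_{\rm o}/(1-z^2)$. By (16) and Cauchy's formula they are $O(M\delta)$ through order $z^N$. The sequence $h^{\rm s}$ has size and total variation $O(1/M)$. Summation by parts then shows that every entry of $H_{\rm s}H_{\rm o}$, and of its transpose $H_{\rm o}H_{\rm s}$, is $O(\delta)$.

**Each part alone.** Lemmas 3 and 4 give $\|v^{\rm o}-e_0\|_2^2=O(\Lambda^2/M)$. Hence $\|v^{\rm o}\|_1=O(\Lambda)$, and

$$\operatorname{Re}v_0^{\rm o}=1+O(\Lambda^2/M),\qquad-\operatorname{Im}v^{\rm o}_0=\frac{(-1)^{p+k+1}\eta}{\cos(\pi u/2)}+O(\Lambda^3/M^2).$$

For the smooth part, let $y_a=Y_u(2a/m)$. A Riemann sum in (6) gives $(1+iH_{\rm s})y=MH_{\rm s}e_0+O(1/M)$ entrywise. The inverse

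$$(1+iH_{\rm s})^{-1}=1-iH_{\rm s}(1+iH_{\rm s})^{-1}$$

is bounded in the maximum norm, because it is an $\ell^2$ contraction and $H_{\rm s}$ has entries $O(1/M)$. So $v^{\rm s}=e_0-iy/M+O(M^{-2})$ entrywise. In particular $\|v^{\rm s}\|_1=O(1)$ and $-\operatorname{Im}v_0^{\rm s}=\Phi(u)/M+O(M^{-2})$.

**Adding the parts.** Try $\tilde v=v^{\rm s}+v^{\rm o}-e_0$. Direct substitution gives $(1+iH)\tilde v=e_0+r$, with

$$r=i(H-H_{\rm s}-H_{\rm o})\tilde v+H_{\rm o}H_{\rm s}v^{\rm s}+H_{\rm s}H_{\rm o}v^{\rm o}.$$

Thus $\|r\|_\infty=O(\delta\Lambda)$. Since $(1+iH)^{-1}$ is an $\ell^2$ contraction, $\|\tilde v-v\|_1\le M\|r\|_\infty=o(1)$, so $\|v\|_1=O(\Lambda)$. The symmetry of $H$ now gives the sharper estimate

$$\tilde v_0-v_0=v^Tr=O(\delta\Lambda^2).$$

By Lemma 4, $\tan\phi_{p-k}=-\operatorname{Im}v_0/\operatorname{Re}v_0$. Writing $j=p-k$, we conclude that

$$\phi_j=\frac1M\Big[\Phi(u)+\frac{(-1)^{j+1}\Lambda}{\cos(\pi u/2)}\Big]+O(\Lambda^4M^{-1-\epsilon^2}),\qquad u=\frac{2p+1-2j}M .$$

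Self-duality extends this to all $|u|\le1-\epsilon$. For $j=2\ell-1$ and $j=2\ell$ we have $u=1-2s\pm1/M$. Converting phases to angles gives Theorem 2(a). ∎

## V. Conclusion

On even rings with $n\ge2p+2$, the square-root freedom behind the $2^p$ optimal schedules also controls their duration. Each conjugate pair of roots contributes a fixed amount, with a sign we may choose. Choosing every sign to save time produces a schedule with a smooth scaling limit in the bulk, although smoothness was never imposed.

Two points remain open. We have not treated the crossover $1\ll\ell\ll p$ between the initial ramp and the bulk. We have also proved that $\Phi$ increases only near the midpoint, so monotonicity of the whole schedule is not established.

The identity $\tau=\pi p/2-\frac12\sum_j\operatorname{Arg}\rho_j$ holds for every schedule on the ring with all angles in $(0,\pi/2)$. It can therefore rank degenerate solutions for other objectives built from the same two Hamiltonians.
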